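\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\def\reals{{\mathbb R}}
\def\0{\mathbf 0}
\def\1{\mathbf 1}
\def\T{^{\top}}
\def\start{\mathsf{start}}
\def\halt{\mathsf{halt}}
\def\on{\mathsf{on}}
\def\done{\mathsf{done}}
\def\out{\mathsf{out}}

\title{Lemke--Howson Paths on Cyclic Polytopes\\ Are PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Morris (1994) and Savani and von Stengel (2006, 2016) obtained
exponentially long pivoting paths by labeling the facets of dual cyclic
polytopes. We show that with other labelings these paths perform
arbitrary polynomial-space computations. Consider $m\times m$ games where
one payoff matrix is an explicit matrix that depends only on~$m$, and the
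other is a permutation matrix. Some Nash equilibrium of such a game can
be found in polynomial time. We prove that it is PSPACE-complete to
determine the equilibrium that the Lemke--Howson algorithm finds, even if
the missing label may be chosen freely. The same hardness holds for
square games given by two dual cyclic polytopes, and for the exchange
algorithm for perfect matchings in 4-regular multigraphs.
\end{abstract}

\section{Introduction}

The algorithm of Lemke and Howson (1964) finds a Nash equilibrium of a
bimatrix game by walking along the edges of two polytopes, one for each
payoff matrix. The facets are labeled with pure strategies, and an
equilibrium is a pair of vertices that has all labels. The walk starts at
an artificial equilibrium. Once a label is chosen that is allowed to be
missing, the Lemke--Howson (LH) path and the equilibrium at its end are
determined.

Two kinds of negative results are known for this algorithm. The first
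concerns the length of the paths. Morris (1994) labeled a dual cyclic
polytope so that all its ``Lemke paths'' are exponentially long. Savani
and von Stengel (2006) used two such polytopes to construct games with
exponentially long LH paths. In their work on unit vector games, Savani
and von Stengel (2016) showed how the Lemke paths of any single labeled
polytope become the LH paths of a game, and used this to simplify their
construction.

The second kind concerns the end of the path. Goldberg, Papadimitriou,
and Savani (2013) proved that it is PSPACE-complete to compute any of the
equilibria that the LH algorithm finds. Hence, unless P${}={}$PSPACE, no
other method predicts its output in polynomial time. Their games are of a
quite different nature. They simulate Brouwer functions, as in the proofs
that finding one equilibrium is PPAD-complete (Chen and Deng 2006;
Daskalakis, Goldberg, and Papadimitriou 2009).

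There was reason to think that cyclic polytopes are too simple for
results of the second kind. The known long paths obey short recurrences,
and their endpoints are known in advance. Moreover, the equilibria of a
unit vector game on a dual cyclic polytope are perfect matchings of a
graph, so that one of them is found in polynomial time (Casetti,
Merschen, and von Stengel 2010; Merschen 2012). V\'egh and von Stengel
(2015) even find in near-linear time a matching that has the same sign as
the end of the path. This leaves the question whether the end of the path
itself can be found quickly.

In this paper we show that this problem is PSPACE-complete. For even $m$,
let $B_m$ be the $m\times m$ matrix with entries
\begin{equation}
\label{B}
b_{ij}=2-\frac{(-1)^i}{m+j-i}\,.
\end{equation}
Apart from the constant~2 and the order and signs of the rows, this is
the Hilbert matrix. Its best-response polytope is dual cyclic. Our main
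result, Theorem~\ref{t-one}, states that the LH algorithm solves a
PSPACE-complete problem on the games $(A,B_m)$ where $A$ is a
\emph{permutation matrix}, and that it does so for \emph{every} missing
label. The input is just a permutation. Morris's example is the member of
this class for one particular permutation. Theorem~\ref{t-two} gives the
same result when $A$ is $B_m\T$ with permuted rows and columns, which is
the combinatorial form of the square games of Savani and von Stengel
(2006). Theorem~\ref{t-match} gives it for the exchange algorithm of
Edmonds (2009) for perfect matchings, which was known to take exponential
time (see V\'egh and von Stengel 2015).

Either of the first two theorems implies the result of Goldberg,
Papadimitriou, and Savani (2013) on the LH algorithm. Our proof needs no
fixed points or approximations, only one rule for changing a bitstring.
In addition, the hardness now occurs on a class of games that are easy to
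solve. In this respect the result resembles the PSPACE-completeness of
pivot rules for linear programming (Adler, Papadimitriou, and Rubinstein
2014; Fearnley and Savani 2015).

Section~\ref{s-games} describes the games and the pivoting rule. In
Section~\ref{s-compute} we build a machine whose moving parts are pairs
of adjacent 1s in the bitstring. The main obstacle is that the path
starts with all 1s in one block, so the path must first assemble the
machine that it then runs. Section~\ref{s-hard} deals with arbitrary
missing labels and proves the theorems.

Some of the ideas are borrowed. Erasing intermediate results by computing
them again is due to Bennett (1973, 1989), and
Proposition~\ref{p-gates} is a version of the known hardness of iterated
reversible circuits (see Eppstein 2021). Our tracks resemble the switches
that Demaine, Hearn, Hendrickson, and Lynch (2022) use for other
reversible systems. Proposition~\ref{p-split} adapts the splitting of a
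node that is standard in matching theory. Goldberg, Papadimitriou, and
Savani (2013) already use two copies of a construction so that the
missing label can damage only one.

\section{Games given by permutations}
\label{s-games}

In Section~\ref{s-matrix} we show that the matrix (\ref{B}) defines a
dual cyclic polytope. In Section~\ref{s-pivot} we state the pivoting rule
and the two classes of games.

\subsection{A fixed payoff matrix}
\label{s-matrix}

Let $m$ be even and $B=B_m$. All entries of $B$ are positive, so
\[
P=\{x\in\reals^m\mid x\ge\0,\ B\T x\le\1\}
\]
is a polytope. Number its inequalities $1,\ldots,2m$ in this order. We
call these numbers \emph{positions} and read them cyclically, so $0$ and
$-1$ stand for $2m$ and $2m-1$. At a point of $P$, a position is
\emph{covered} if its inequality is tight, and otherwise \emph{free}. The
positions $1,\ldots,m$, which are covered at the vertex $\0$, form the
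\emph{block}.

A set of $m$ covered positions is a \emph{Gale string} if any two
consecutive free positions have opposite parity. Equivalently, each
maximal run of covered positions has even length. This is the evenness
condition of Gale (1963) that describes the dual cyclic polytope.

\begin{proposition}
\label{p-gale}
No point of $P$ covers more than $m$ positions. The vertices of $P$
correspond bijectively to the Gale strings.
\end{proposition}

\begin{proof}
Let $\omega(t)=(t-1)\cdots(t-m)$. Every polynomial of degree at most $m$
can be written uniquely as
\[
g(t)=\omega(t)\Bigl(v-\sum_{i=1}^m x_i\Bigl(2-\frac{(-1)^i}{t-i}\Bigr)\Bigr)
\]
with $v\in\reals$ and $x\in\reals^m$. The derivative $\omega'(i)$ has
sign $(-1)^i$, so for $1\le i,j\le m$,
\[
g(i)=|\omega'(i)|\,x_i\,,\qquad
g(m+j)=\omega(m+j)\bigl(v-(B\T x)_j\bigr).
\]
If $g\ne0$ and $g$ is nonnegative on $\{1,\ldots,2m\}$, then $v>0$
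because $B$ is positive, and we can scale $g$ so that $v=1$. Hence the
points of $P$ correspond to these polynomials up to positive scaling, and
the covered positions are their roots in $\{1,\ldots,2m\}$. There are at
most $m$ roots. If there are $m$, then they are simple and determine $g$
up to a factor. The factor can be chosen to make $g$ positive at all free
positions if and only if an even number of roots lies between any two of
them.
\end{proof}

\subsection{Complementary pivoting}
\label{s-pivot}

Moving along an edge of $P$ \emph{drops} one covered position and
\emph{picks up} a free one. The following rule is all that we use
about~$P$.

\begin{proposition}
\label{p-rule}
Let position $p$ be dropped. Of the nearest free positions to the left
and to the right of $p$, exactly one has the parity of $p$, and that
position is picked up.
\end{proposition}

\begin{proof}
The two positions are consecutive free positions, so they have opposite
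parity. In the list of free positions, replace the one with the parity of
$p$ by~$p$. This preserves order and parities. The result is a Gale
string that shares all other $m-1$ covered positions with the given one.
\end{proof}

Suppose that each position has a label. In \emph{complementary pivoting},
whenever a position is picked up whose label is already covered
elsewhere, that other position is dropped next. The path for the missing
label $w$ starts with the block covered and drops the position with
label~$w$. It ends when a position with label $w$ is picked up. We
consider two classes of games. Both are nondegenerate by
Proposition~\ref{p-gale}.

A \emph{one-polytope game} is given by a permutation $\ell$ of
$\{1,\ldots,m\}$. It is the unit vector game $(A,B_m)$ where the $j$th
column of $A$ is the unit vector $e_{\ell(j)}$. The positions of $P$ get
the labels $1,\ldots,m,\ell(1),\ldots,\ell(m)$, and the paths just
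described are called Lemke paths. By Savani and von Stengel (2016,
Theorem~5), the LH path whose missing label is row~$i$ projects to the
Lemke path on $P$ for missing label~$i$. For column~$j$ it projects to
the Lemke path for missing label~$\ell(j)$.

A \emph{two-polytope game} is a game $(A,B_m)$ where $A$ is obtained from
$B_m\T$ by permuting rows and columns. Then
$Q=\{y\in\reals^m\mid y\ge\0,\ Ay\le\1\}$ is a second copy of~$P$. The
block of $P$ is labeled with the rows of the game and its other positions
with the columns. The block of $Q$ is labeled with the columns and its
other positions with the rows. Every such labeling, with each label once
in $P$ and once in $Q$, comes from a two-polytope game. The LH path
starts with both blocks covered and pivots alternately in $P$ and~$Q$.

In both classes, column $j$ has positive probability in an equilibrium if
and only if position $m+j$ of $P$ is covered.

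\section{Computing with Gale strings}
\label{s-compute}

Throughout, $\Phi$ is a closed quantified Boolean formula in prenex
conjunctive normal form. Deciding if $\Phi$ is true is PSPACE-complete
(Stockmeyer and Meyer 1973). In Section~\ref{s-trees} we evaluate $\Phi$
with two decision trees that take turns in flipping a bit.
Section~\ref{s-tracks} implements the trees by complementary pivoting.
Section~\ref{s-trains} shows how a single run of covered positions sets
up this implementation, and Section~\ref{s-split} removes repeated
labels.

\subsection{Two decision trees}
\label{s-trees}

A \emph{gate} flips a target bit if a given, possibly empty, conjunction
of literals in other bits is true.

\begin{proposition}
\label{p-gates}
From $\Phi$ one can compute in polynomial time a list of gates, on bits
that include $\on$, $\done$, and $\out$, with the following property.
Start with all bits zero and execute the list repeatedly. Then the first
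gate sets $\on$ to~$1$, and $\on$ keeps this value until eventually
$\done$ is set to~$1$. At that moment $\out$ is the truth value
of~$\Phi$.
\end{proposition}

\begin{proof}
Write $\Phi=\Phi_n$, where $\Phi_0$ is a conjunction of clauses in the
variables $\xi_1,\ldots,\xi_n$, and
\[
\Phi_i=\Phi_{i-1}|_{\xi_i=0}\ \circ_i\ \Phi_{i-1}|_{\xi_i=1}\,,
\qquad \circ_i\in\{\wedge,\vee\}.
\]
We use bits $v_0,\ldots,v_n$ and $t_1,\ldots,t_n$, with $\out=v_n$, and a
binary counter with $2n$ bits. Read the counter as digits
$d_1,\ldots,d_n$ in base~4, least significant first, and let $\xi_i$ be
the lower bit of~$d_i$. With addition modulo~2, one round through the
list does the following.
\begin{enumerate}
\item If the counter is zero, flip $\on$.
\item Add $\Phi_0(\xi)$ to $v_0$.
\item If all digits are~3, flip $\done$. Otherwise let $i$ be least with
$d_i\ne3$. If $d_i=1$, add $t_i\circ_i(t_i+v_{i-1})$ to~$v_i$. Then,
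whatever the value of $d_i$, add $v_{i-1}$ to~$t_i$.
\item Increment the counter.
\end{enumerate}
For step~2, flip one scratch bit for each false clause, flip $v_0$ if all
scratch bits are zero, and flip the scratch bits back. Step~3 needs a
constant number of gates for each~$i$. For step~4, go through the counter
from the top and flip each bit if all lower bits are~1.

Consider $4^i$ consecutive rounds in which $d_1,\ldots,d_i$ go from all~0
to all~3, up to and including step~2 of the last of these rounds. Suppose
that $v_0,\ldots,v_{i-1}$ and $t_1,\ldots,t_i$ are initially zero. We
claim that the only net effect on the bits $v_j$ and $t_j$ is to add
$\Phi_i$ to~$v_i$. This is clear for $i=0$. For $i>0$, let $a$ and $b$ be
the values of $\Phi_{i-1}$ for $\xi_i=0$ and $\xi_i=1$. By induction,
$v_{i-1}$ equals $a$, $a+b$, $b$, $0$ after the four quarters of these
rounds. After the first quarter, step~3 sets $t_i=a$. After the second it
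adds $a\circ_i b$ to $v_i$ and sets $t_i=b$. After the third it sets
$t_i=0$. This proves the claim, and the case $i=n$ proves the
proposition.
\end{proof}

In a \emph{decision tree}, each inner node $v$ queries a bit and has two
children $v0$ and $v1$ for its two values. Each leaf has a \emph{mark}.
This is $\start$, $\halt$, or a bit that is \emph{not queried} on the way
from the root to that leaf. To \emph{apply} the tree means to follow it
to a leaf and, if the mark is a bit, to flip that bit.

\begin{proposition}
\label{p-trees}
From $\Phi$ one can compute in polynomial time two decision trees $T_0$
and $T_1$ with the following properties. Exactly one leaf has the mark
$\start$, namely the leaf of $T_0$ that is reached when all bits are
zero. If we begin with all bits zero and apply $T_1,T_0,T_1,T_0,\ldots$,
then a leaf $\halt$ is reached, and $\start$ is not reached before it. At
that moment the bit $\out$ is the truth value of~$\Phi$.
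\end{proposition}

\begin{proof}
Add a dummy bit, and pad the list of Proposition~\ref{p-gates} to length
$2^s$, $s\ge1$, with gates that flip the dummy. We step through the list
with the reflected Gray code on bits $c_0,c_1,\ldots,c_s$ (Knuth 2011,
Section~7.2.1.1). This code alternates between flipping $c_0$ and the
following step:
\begin{equation}
\label{gray}
\text{flip $c_j$ for the least $j\in\{1,\ldots,s\}$ with $c_{j-1}=1$,
or flip $c_s$ if there is none.}
\end{equation}
Starting from zero, $(c_1,\ldots,c_s)$ runs cyclically through all $2^s$
values. Assign the gates to these values in that order. We store $c_0$ as
the common value of two bits $e_0$ and~$e_1$.

Let $\tau$ be the target of the current gate if its condition holds, and
the dummy otherwise. A tree of polynomial size determines $\tau$ by
querying $c_1,\ldots,c_s$ and the bits in the condition. It does not
query $\tau$ itself.

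The tree $T_1$ determines $\tau$, queries it, and flips $e_0$ if its
value is~0 and $e_1$ if its value is~1. The tree $T_0$ queries $e_0$
and~$e_1$. If they differ, it determines $\tau$ and flips it. If they are
equal, it leads to $\halt$ if $\done=1$, else to $\start$ if
$e_0=e_1=\on=0$, and else performs (\ref{gray}). No leaf flips a bit that
is queried on the way to it.

Suppose $e_0=e_1$. Then $T_1$ flips one of these two bits, $T_0$ flips
$\tau$, and $T_1$ flips the other one. So the current gate has been
executed and $c_0$ has been flipped. Now $\on=1$, so $T_0$ either halts
or moves on to the next gate. The claim follows from
Proposition~\ref{p-gates}.
\end{proof}

We assume that two sibling leaves never have the same mark, because
otherwise their parent can be replaced by a leaf. Both roots are inner
nodes.

\subsection{Dominoes on tracks}
\label{s-tracks}

A \emph{track} is an interval of positions with distinct labels, which we
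write as a word. Different tracks are disjoint but may share labels. On
each track exactly two adjacent positions are covered, called its
\emph{domino}. Suppose that one end of a domino is dropped and the track
continues beyond the other end. By Proposition~\ref{p-rule}, the domino
then slides by one position, away from the dropped end.

We now turn $T_0$ and $T_1$ into tracks. The marks $\start$ and $\halt$
and the names of all bits are labels. For a leaf $v$, let $c(v)$ be its
mark. For an inner node $v$, let $c(v)$ be a new label, except that both
roots get the same label~$\rho$. For each bit $i$, let $v_1,\ldots,v_q$
be the nodes that query it, where $q\ge0$. With new labels
$f,g,b_0,\ldots,b_q$ for this bit, we form the tracks
\begin{equation}
\label{ring}
\underline{i\ \ f\ \ b_0}\,,\qquad
c(v_j0)\ \ \underline{b_{j-1}\ \ c(v_j)\ \ b_j}\ \ c(v_j1)
\quad(1\le j\le q),\qquad
\underline{b_q\ \ g\ \ i}\,.
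\end{equation}
The underlined words are the \emph{links} of bit~$i$. They form a ring in
which the last letter of each link is the first letter of the next.

A domino in (\ref{ring}) is \emph{at rest} if it covers the first two
letters of its link when bit $i$ is~0, and the last two when bit $i$
is~1. The domino of a node $v$ is \emph{pushed} if it lies one position
further out, at the end of its track. Instead of $c(v)$ it then covers
the label of the child of $v$ that the bit selects. If all dominoes are
at rest, then $\rho$ is covered twice, $\start$ and $\halt$ are not
covered, and all other labels are covered once.

In the \emph{initial configuration}, all bits are zero, the dominoes of
the nodes on the way to the leaf $\start$ are pushed, and all others are
at rest. It covers every track label exactly once, except for $\halt$.
Let $\alpha$ be the last position of the first track in (\ref{ring}) for
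the bit $\out$.

\begin{proposition}
\label{p-machine}
Let the dominoes be in the initial configuration, and suppose that no
track label other than $\start$ and $\halt$ is covered outside the
tracks. Drop $\start$ from its track. Then complementary pivoting stays
on the tracks until $\halt$ is picked up. At that moment $\alpha$ is
covered if and only if $\Phi$ is true.
\end{proposition}

\begin{proof}
Suppose that the dominoes on the way from a root to a leaf are pushed,
and the last of them drops the mark of the leaf. That domino slides back
to rest and picks up the label of its node. The domino of the parent
drops this label and slides back, and so on. Finally the root picks up
$\rho$, which is then dropped at the other root. We call this a
\emph{return}. Dropping $\start$ causes a return in~$T_0$.

Now let all dominoes be at rest and let $\rho$ be dropped at the root of
one tree. Its domino is pushed and picks up the label of the selected
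child. If that child is an inner node, its domino drops this label and is
pushed in turn. This continues until the mark of a leaf is picked up.

Suppose this mark is a bit~$i$. No node on the way to the leaf
queries~$i$, so all dominoes in (\ref{ring}) are at rest. If the bit
is~0, the first link drops $i$ and picks up $b_0$, the next link drops
$b_0$, and so on, until the last link picks up~$i$. If the bit is~1, the
same happens in reverse order. The middle letters of the links stay
covered throughout. The ring is now at rest for the opposite value of the
bit. The other covered position with label $i$ belongs to the last pushed
domino, so a return follows.

Hence pivoting applies $T_1,T_0,T_1,\ldots$ in turn, and
Proposition~\ref{p-trees} gives the claim.
\end{proof}

We will move the dominoes onto their tracks from the left, one after the
other. The \emph{loading order} begins with the tracks of the nodes,
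parents before children, and ends with the tracks of length three. It has
the following property:
\begin{equation}
\label{load}
\parbox{.85\textwidth}{On its way to its initial place, a domino meets no
label that an earlier domino covers in the initial configuration.}
\end{equation}
Indeed, the labels covered in the initial configuration are distinct. The
only further label that a domino meets is $c(v0)$, if it belongs to a
node $v$ and is initially at rest. Then $v0$ is not on the way to
$\start$. So $c(v0)$ is either $\halt$, or is covered by the domino of
the inner node~$v0$, or is a bit and is covered on a track of length
three.

\subsection{Trains}
\label{s-trains}

Let $U$ be a word of odd length with distinct letters, and let $V$ be a
word in the same letters. Write $UV$ as labels on the positions
$1,\ldots,|UV|$ of the line of integers. Cover the positions of $U$, and
leave all others free. Now pick up the first position of $V$, and
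continue by complementary pivoting with the rule of
Proposition~\ref{p-rule}. Just after each drop, every letter of $U$ is
covered exactly once. We call $(U,V)$ a \emph{program} if this process
leaves the word by picking up position $|UV|+1$, the \emph{exit}, rather
than position~0.

We construct $V$ letter by letter. Say that the word built so far ends in
the \emph{train} $a_1\cdots a_k$, with $k$ odd, if pivoting reaches the
following situation without leaving the word. The last $k$ positions are
covered and have the labels $a_1,\ldots,a_k$, the position before them is
free, and the position after them is about to be picked up. At first the
train is~$U$.

\begin{proposition}
\label{p-ops}
Let the word end in the train $a_1\cdots a_k$, with $k\ge5$.
\begin{itemize}
\item[\rm(R)] Appending $a_1$ gives the train $a_2\cdots a_k\,a_1$.
\item[\rm(S)] Appending $a_3$ gives the train $a_4\cdots a_k\,a_3$, and
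leaves a domino behind on $a_1a_2$.
\item[\rm(T)] Appending $a_3a_1a_2$ gives the train
$a_4\cdots a_k\,a_3a_1a_2$.
\item[\rm(X)] Let $b$ be a label that is not in the train. Suppose that
dropping $b$ causes only pivots to the left of the train, the last of
which picks up~$a_1$. Then appending $b$ causes these pivots and gives
the train $a_2\cdots a_k\,b$.
\end{itemize}
In {\rm(R)}, {\rm(S)}, and {\rm(T)}, nothing changes to the left of the
old train. The positions that the train leaves become free, except for
the domino in {\rm(S)}.
\end{proposition}

\begin{proof}
Number the positions of the train $1,\ldots,k$. First $k+1$ is picked up.
In (R), and in (X) after the intermediate pivots, position~1 is dropped.
In (S), position~3 is dropped. Each time the next position to be picked
up is $k+2$, because it is odd. In (T), the pivots are as follows, where
$p\to q$ means that $p$ is dropped and $q$ is picked up:
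\[
3\to k+2,\qquad 1\to3,\qquad k+1\to k+3,\qquad 2\to k+1.
\]
Then $3$ is dropped again, and $k+4$ is about to be picked up.
\end{proof}

As an example, the following table shows (T) for $k=5$. A dot is a free
position, and the position just picked up is underlined.
\[
\begin{array}{ccccc|ccc}
a_1&a_2&a_3&a_4&a_5&a_3&a_1&a_2\\ \hline
1&1&1&1&1&\underline1&\cdot&\cdot\\
1&1&\cdot&1&1&1&\underline1&\cdot\\
\cdot&1&\underline1&1&1&1&1&\cdot\\
\cdot&1&1&1&1&\cdot&1&\underline1\\
\cdot&\cdot&1&1&1&\underline1&1&1
\end{array}
\]

Using (T) once and (R) $k-3$ times, we can rotate any three consecutive
letters of the train and keep the others in their places. Such rotations
move a letter one or two places to the left. Hence, by appending
polynomially many letters, we can \emph{arrange} the train so that it
begins with any prescribed sequence of at most $k-2$ of its letters.

\begin{proposition}
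\label{p-program}
From $\Phi$ one can compute in polynomial time a program $(U,V)$ and a
position $\alpha$ of $V$, not its first, with the following properties.
\begin{itemize}
\item[\rm(a)] When the exit is picked up, $\alpha$ is covered if and only
if $\Phi$ is true.
\item[\rm(b)] The words $U$ and $V$ begin with the same letter.
\item[\rm(c)] When the exit is picked up, the run of covered positions
that ends there begins with the last letter of $U$ and does not
contain~$\alpha$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $U$ list the track labels, two new \emph{parking labels} for each
track, and at the end five or six \emph{spare labels}, so that $|U|$ is
odd. The spare labels always stay in the train. Begin $V$ by using (R)
$2|U|$ times. This gives (b) and moves the train past the first position
of~$V$. The rest of $V$ is built in three stages.

First we lay the tracks. For each track, with word $W$ and parking labels
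$p,q$, arrange the train to begin with $pqW$. Use (S), and then (R) until
the train has left the positions of~$W$. These positions are the track.
They are free, and a domino is parked on $pq$ in front of them. All track
labels are still in the train, so the next track can be laid in the same
way.

Second, we move the dominoes to their initial places, in the loading
order. Suppose a domino has the label $b$ at its left end and is to slide
onto a position with label~$a$. The letters of $pqW$ are distinct, and
the later dominoes cover only parking labels. By (\ref{load}), no domino
covers~$a$, so $a$ is in the train. Arrange the train to begin with $a$,
and append~$b$. By (X), the domino slides as required.

Third, arrange the train to begin with $\halt$ followed by the last
letter of $U$, and append $\start$. This completes~$V$. By
Proposition~\ref{p-machine} and (X), the dominoes run until they pick up
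$\halt$. The train then drops $\halt$ and picks up the exit. This shows
(a) and~(c).

The word $V$ is determined by polynomially many operations on the train.
Its construction does not require following the pivots of
Proposition~\ref{p-machine}.
\end{proof}

\subsection{Removing repeated labels}
\label{s-split}

Let $r\ge2$ exceed the number of occurrences of each letter in~$V$. Form
$U^*$ by replacing each letter $a$ of $U$ with the \emph{segment}
\begin{equation}
\label{segment}
a^1\ \ast\ a^2\ \ast\ \cdots\ \ast\ a^r
\end{equation}
of $2r-1$ new labels, where each $\ast$ stands for a different label.
Form $V^*$ by replacing the $j$th occurrence of $a$ in $V$ with~$a^j$.
The letters of $V^*$ are distinct and include neither the second nor the
last letter of~$U^*$. By Proposition~\ref{p-program}(b), $U^*$ and $V^*$
begin with the same letter.

\begin{proposition}
\label{p-split}
The pair $(U^*,V^*)$ is a program. At its exit, the same positions are
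covered in $V^*$ as are covered in $V$ at the exit of $(U,V)$.
\end{proposition}

\begin{proof}
Both processes begin by picking up the first position of the second word.
We match their states just after a drop as follows. The same positions
are covered in $V$ and~$V^*$. If $a$ is covered in $U$, then its whole
segment is covered. If $a$ is covered at its $j$th occurrence in $V$,
then $a^j$ is the only free position of its segment, and it corresponds
to the free position $a$ in~$U$.

Segments have odd length, so this correspondence of free positions
preserves order and parity. If the positions just dropped correspond,
then by Proposition~\ref{p-rule} so do the positions picked up next.
Unless these are the exits, there are three cases.

If the $j$th occurrence of $a$ is picked up while $a$ is covered in $U$,
then $a$ is dropped in $U$ and $a^j$ is dropped in~$U^*$. If $a$ is
picked up in $U$ while its $j$th occurrence is covered, then $a^j$ is
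picked up in $U^*$, and both processes drop that occurrence.

Finally, let the $j$th occurrence of $a$ be picked up while the $i$th is
covered. The first process drops the $i$th occurrence. The second drops
$a^j$ in the segment. The free position $a^i$ of the segment has the same
parity and is picked up, and then the $i$th occurrence is dropped. In all
cases the states match again.
\end{proof}

\section{Hard-to-predict bimatrix games}
\label{s-hard}

A program cannot be expected to work if one of its own labels is missing.
We therefore place one copy at the right end of the block and its mirror
image at the left end. The first few pivots detect which half contains
the missing label and start the other copy. We do this for one polytope
in Section~\ref{s-one} and for two in Section~\ref{s-two}.
Section~\ref{s-match} treats perfect matchings.

The reflection $p\mapsto m+1-p$ of the cyclically ordered positions
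preserves Gale strings and the block. In both constructions it exchanges
each label $a$ with a mirror label~$a'$. For a word $W$, let
$\overline W$ be the word of its mirror labels in reverse order.

\subsection{One cyclic polytope}
\label{s-one}

\begin{theorem}
\label{t-one}
From a quantified Boolean formula $\Phi$ one can compute in polynomial
time an even $m$, an $m\times m$ permutation matrix $A$, and two columns
with the following property. For every missing label, the LH path of
$(A,B_m)$ from the artificial equilibrium ends at an equilibrium that
plays one of the two columns with positive probability if $\Phi$ is true,
and neither if $\Phi$ is false.

Hence it is PSPACE-complete to decide for these games whether the
equilibrium found plays one of two given columns. It is PSPACE-hard to
compute the end of even one LH path, for a missing label of one's choice.
\end{theorem}

\begin{proof}
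Take the program $(U^*,V^*)$ of Proposition~\ref{p-split}. Let $k=|U^*|$,
which is odd, and $m=2k$, and $a'=m+1-a$. Rename the letters of $U^*$, in
this order, as
\[
k+2,\ k+3,\ \ldots,\ m,\ k+1.
\]
Then $V^*$ begins with $k+2$ and contains neither $k+1$ nor $k+3$. Let
\[
W=(k+1)\ V^*\ (k-2).
\]
Because $(k+1)'=k$ and $(k-2)'=k+3$, the letters of $W$ and $\overline W$
are all distinct. Let $Z$ list the remaining labels, and let $\ell$ be
the permutation $WZ\,\overline W$. The positions $k+2,\ldots,m+1$ spell
$U^*$. They are followed by $V^*$ and by an exit with label $k-2$.
Position~$0$ has label $k$, and position $-1$ has label $k-1$. The two
columns are those of the position $\alpha$ in $V^*$ and of its mirror
image.

By symmetry it suffices to consider a Lemke path with missing label
$w\le k$. If $w$ is odd, it begins with the pivots
\[
w\to m+1,\qquad k+1\to m+2.
\]
If $w$ is even, it begins with
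\[
w\to0,\qquad k\to m+1,\qquad k+1\to m+2.
\]
In both cases $U^*$ is now covered, the position $k+1$ before it is free,
and the first position of $V^*$ has been picked up. All other covered
positions have labels at most~$k$. So the program runs until it picks up
the exit, with label $k-2$. If $w=k-2$, the path ends. Otherwise the odd
position $k-2$ is dropped, and there are three cases.
\begin{itemize}
\item If $w$ is odd, the free positions among $0,\ldots,k+1$ are $0$,
$w$, and $k+1$. The path ends with $k-2\to w$.
\item If $w$ is even and $w<k-2$, the free positions among $-1,\ldots,k$
are $-1$, $w$, and~$k$. The path ends with $k-2\to k$ and $0\to w$.
\item If $w=k-1$, the path ends with $k-2\to-1$, because position $-1$
has label~$w$.
\end{itemize}
These pivots change nothing in~$V^*$. The mirror image of $\alpha$ is
neither $0$ nor $-1$, so it is never covered. The first claim now follows
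from Propositions \ref{p-program}(a) and~\ref{p-split}, and it implies
both hardness statements. The path can be followed in polynomial space.
\end{proof}

\subsection{Two cyclic polytopes}
\label{s-two}

With two polytopes, the program runs in $P$, and the segments
(\ref{segment}) that connect the occurrences of a letter lie in~$Q$.

\begin{theorem}
\label{t-two}
Theorem~\ref{t-one} also holds with a matrix $A$ that is obtained from
$B_m\T$ by permuting rows and columns, in place of a permutation matrix.
\end{theorem}

\begin{proof}
Take $(U,V)$ from Proposition~\ref{p-program}, and $U^*$ as in
Section~\ref{s-split}. Let $W$ be the word $UV$ with the $j$th occurrence
in $UV$ of each letter $a$ replaced by~$a^j$. Let $k=|U|$, and let
$u_1,\ldots,u_k$ be the first $k$ letters of~$W$, so $u_i$ is the first
letter of the $i$th segment. Put $h=|U^*|+2$, which is odd, and $m=2h$.

The row labels are the letters of a word $S=s_1\cdots s_h$ and their
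mirror labels. The column labels are the letters of $U^*$, two further
labels $e$ and $o$, and their mirror labels. We label the positions as
follows, where $Z$ lists the remaining column labels:
\[
\begin{array}{c|c|c}
&\text{positions }1,\ldots,m&\text{positions }m+1,\ldots,2m\\ \hline
\rule{0pt}{3ex}
P&\overline S\ \ S&W\ \ e\ \ o\ \ Z\ \ o'\ \ e'\ \ \overline W\\[.5ex]
Q&o\ \ \overline{U^*}\ \ e'\ \ e\ \ U^*\ \ o'&S\ \ \overline S
\end{array}
\]
This defines a two-polytope game. In the block of $P$, the position of
$s_1'$ is odd and that of $s_1$ is even. In the block of $Q$, the
positions of $o$ and $u_1$ are odd and those of $u_1'$ and $e$ are even.
The two columns are again those of $\alpha$ and its mirror image.

By symmetry, we may assume that the missing label $w$ lies in the block
\begin{itemize}
\item[(i)] of $P$, at an odd position to the left of $s_1$, or
\item[(ii)] of $P$, at an even position to the left of $s_1$, or
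\item[(iii)] of $Q$, at an odd position to the left of $u_1'$, or
\item[(iv)] of $Q$, at an even position to the left of $u_1$.
\end{itemize}
The following table lists the first labels picked up, by
Proposition~\ref{p-rule}. It also shows which positions are then free,
from $-1$ or $0$ up to $s_1$ in $P$ and up to $u_1$ in~$Q$. Positions in
the blocks are named by their labels.
\[
\begin{array}{c|l|l|l}
&\text{labels picked up}&\text{free in }P&\text{free in }Q\\ \hline
\text{(i)}&u_1,\ s_1,\ u_2&0,\ w,\ s_1&0,\ u_1\\
\text{(ii)}&u_1',\ s_1',\ u_1,\ s_1,\ u_2&-1,\ w,\ s_1',\ s_1&-1,\ u_1',\ u_1\\
\text{(iii)}&s_1,\ u_1',\ s_2,\ u_1,\ s_3,\ u_2&-1,\ s_1&0,\ w,\ u_1',\ u_1\\
\text{(iv)}&s_1',\ u_1,\ s_1,\ u_2&0,\ s_1',\ s_1&-1,\ w,\ u_1
\end{array}
\]

Next, $Q$ drops $u_2,u_3,\ldots,u_k$, and in alternation $P$ drops
successive letters of~$S$. For each of these drops, the nearest free
position on the left is the one dropped before it in the same polytope,
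which has opposite parity. So the next free position to the right of the
block is picked up. This ends when $P$ drops $s_k$, or $s_{k+2}$ in
case~(iii), and picks up the position after~$u_k$.

Now the program starts in $P$, with its positions shifted by~$m$. The
nearest free position on its left is even, so it takes the role of
position~0. Each segment in $Q$ has exactly one free position $a^i$, for
the occurrence of $a$ that is covered in~$P$. When $P$ picks up another
occurrence $a^j$, then $Q$ drops $a^j$ and picks up $a^i$, so that $P$
drops~$a^i$. Hence $P$ performs the pivots of $(U,V)$ until it picks up
the exit, which has label~$e$. The free positions in the table are
unchanged, except that the one at $u_1$ may have moved to another odd
position of its segment.

Unless $w=e$, next $Q$ drops~$e$. The labels picked up from then on are
as follows, where the path stops at the first occurrence of~$w$.
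\begin{itemize}
\item[(i)] $Q$ picks up $s_1'$ at position~0, and $P$ picks up~$w$.
\item[(ii)] $Q$ picks up $u_1'$. Then $P$ drops position~0 and picks
up~$w$.
\item[(iii)] $Q$ picks up $u_1'$. Then $P$ drops position~0 and picks
up~$s_1$. Now $Q$ drops position $m+1$ and picks up the free position of
the last segment, which is odd because $k$ is odd. By
Proposition~\ref{p-program}(c), $P$ drops the first position of the run
that ends at the exit, and therefore picks up~$o$. Finally $Q$ drops
position~1 and picks up~$w$.
\item[(iv)] $Q$ picks up~$w$.
\end{itemize}
None of these pivots affects $\alpha$, and its mirror image is never
covered. The theorem follows from Proposition~\ref{p-program}(a).
\end{proof}

\subsection{Perfect matchings}
\label{s-match}

For a permutation $\ell$, the closed walk
$1,\ldots,m,\ell(1),\ldots,\ell(m),1$ is an Euler tour of a 4-regular
multigraph. Its edges are the pairs of adjacent positions. A Gale string
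splits uniquely into dominoes, and it has all labels if and only if these
form a perfect matching (Casetti, Merschen, and von Stengel 2010).

The \emph{exchange algorithm} (Edmonds 2009; V\'egh and von Stengel 2015,
Section~2) starts from a perfect matching and a missing node~$w$. It
removes the matched edge at $w$ and replaces it with the edge that is
adjacent to it in the tour at its other endpoint. If the new edge leads
to $w$, the algorithm stops. Otherwise it leads to a node that is now
matched twice, and the older edge at that node is replaced in the same
way.

\begin{theorem}
\label{t-match}
Given a 4-regular multigraph with an Euler tour, a perfect matching, and
a missing node, it is PSPACE-complete to decide if the matching found by
the exchange algorithm contains one of four given edges. This holds even
for instances where the answer is the same for all missing nodes.
\end{theorem}

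\begin{proof}
Use the permutation of Theorem~\ref{t-one}, the matching given by the
block, and the four edges at $\alpha$ and its mirror image. An exchange
step slides one domino by one position. If that position belongs to a
neighboring domino, then its label is the node that is matched twice, and
the neighbor slides next in the same direction. This continues until a
free position is reached, and altogether is one pivot of
Proposition~\ref{p-rule}. So the algorithm ends where the Lemke path
ends. It runs in polynomial space.
\end{proof}

We conclude by comparing these results with the task of finding any
equilibrium. For one-polytope games that is a perfect matching problem,
as noted. For a two-polytope game, the labels of $P$ and $Q$ define two
cycles on $2m$ nodes. The equilibria, including the artificial one, are
the perfect matchings with exactly $m/2$ edges from each cycle. A second
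such matching is found in randomized polynomial time by the exact
matching algorithm of Mulmuley, Vazirani, and Vazirani (1987), applied
after deleting each edge of the first matching in turn. In both classes,
the difficulty thus lies in predicting which equilibrium is selected.

Our games are not designed to be hard for support enumeration. Like the
earlier games on cyclic polytopes, they are meant for exact arithmetic
(see Ickstadt, Theobald, and von Stengel 2026 on the numerical
sensitivity of these polytopes). Morris's permutation is also more
special than ours, because it differs from the reversal of
$1,\ldots,m$ only by exchanges of neighbors. We do not know if
Theorem~\ref{t-one} holds for permutations in which every label lies
within a bounded distance of its place in the reversal.

\section*{References}
\small
\frenchspacing
\setlength{\parindent}{-2em}
\setlength{\leftskip}{2em}
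\setlength{\parskip}{.4ex}
\hspace*{-2em}%
Adler, I., C. Papadimitriou, and A. Rubinstein (2014),
``On simplex pivoting rules and complexity theory,''
\textit{Proc. 17th IPCO}, 13--24.

Bennett, C. H. (1973),
``Logical reversibility of computation,''
\textit{IBM Journal of Research and Development} 17, 525--532.

Bennett, C. H. (1989),
``Time/space trade-offs for reversible computation,''
\textit{SIAM Journal on Computing} 18, 766--776.

Casetti, M. M., J. Merschen, and B. von Stengel (2010),
``Finding Gale strings,''
\textit{Electronic Notes in Discrete Mathematics} 36, 1065--1072.

Chen, X., and X. Deng (2006),
``Settling the complexity of two-player Nash equilibrium,''
\textit{Proc. 47th FOCS}, 261--272.

Daskalakis, C., P. W. Goldberg, and C. H. Papadimitriou (2009),
``The complexity of computing a Nash equilibrium,''
\textit{SIAM Journal on Computing} 39, 195--259.

Demaine, E. D., R. A. Hearn, D. Hendrickson, and J. Lynch (2022),
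``PSPACE-completeness of reversible deterministic systems,''
arXiv:2207.07229.

Edmonds, J. (2009),
``Euler complexes,''
W. Cook, L. Lov\'asz, and J. Vygen, eds.,
\textit{Research Trends in Combinatorial Optimization}, 65--68,
Berlin: Springer.

Eppstein, D. (2021),
``The complexity of iterated reversible computation,''
arXiv:2112.11607.

Fearnley, J., and R. Savani (2015),
``The complexity of the simplex method,''
\textit{Proc. 47th STOC}, 201--208.

Gale, D. (1963),
``Neighborly and cyclic polytopes,''
V. Klee, ed., \textit{Convexity}, Proc. Symposia in Pure Mathematics 7,
225--232, Providence: American Mathematical Society.

Goldberg, P. W., C. H. Papadimitriou, and R. Savani (2013),
``The complexity of the homotopy method, equilibrium selection, and
Lemke--Howson solutions,''
\textit{ACM Transactions on Economics and Computation} 1, Article 9.

Ickstadt, C., T. Theobald, and B. von Stengel (2026),
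``Equilibrium numbers in non-square bimatrix games,''
arXiv:2609.24878.

Knuth, D. E. (2011),
\textit{The Art of Computer Programming, Vol. 4A},
Upper Saddle River: Addison-Wesley.

Lemke, C. E., and J. T. Howson, Jr. (1964),
``Equilibrium points of bimatrix games,''
\textit{Journal of the Society for Industrial and Applied Mathematics}
12, 413--423.

Merschen, J. (2012),
\textit{Nash Equilibria, Gale Strings, and Perfect Matchings},
PhD Thesis, London School of Economics.

Morris, W. D., Jr. (1994),
``Lemke paths on simple polytopes,''
\textit{Mathematics of Operations Research} 19, 780--789.

Mulmuley, K., U. V. Vazirani, and V. V. Vazirani (1987),
``Matching is as easy as matrix inversion,''
\textit{Combinatorica} 7, 105--113.

Savani, R., and B. von Stengel (2006),
``Hard-to-solve bimatrix games,''
\textit{Econometrica} 74, 397--429.

Savani, R., and B. von Stengel (2016),
``Unit vector games,''
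\textit{International Journal of Economic Theory} 12, 7--27.

Stockmeyer, L. J., and A. R. Meyer (1973),
``Word problems requiring exponential time,''
\textit{Proc. 5th STOC}, 1--9.

V\'egh, L. A., and B. von Stengel (2015),
``Oriented Euler complexes and signed perfect matchings,''
\textit{Mathematical Programming Series B} 150, 153--178.

\end{document}
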